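# Orthogonal Task Vectors Add: When Task Arithmetic Is Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task arithmetic coincides with multitask gradient descent for one epoch, but it is used on models that have been finetuned far longer. Its success there is often attributed to the near-orthogonality of task vectors, although orthogonality at a single base model is known to be insufficient. We prove that orthogonality which persists when the base model moves is both sufficient and necessary. Suppose that finetuning reaches a target loss with nearly minimal displacement, and that the task vectors obey Pythagoras' theorem up to relative error $\varepsilon$ at all nearby base models. Then merging $T$ experts lands within relative distance $O(\sqrt\varepsilon\log(T/\varepsilon))$ of a model that meets every target. This needs no convexity, smoothness or linearization, and a converse holds. The resulting threshold on pairwise cosine similarity, $1/(T\log^2T)$, is sharp. Below this order, addition is asymptotically exact. At a constant multiple of it, every merging rule can fail almost completely. For ordinary gradient descent on smooth nonconvex losses, we show that task arithmetic equals joint training at every epoch if and only if the task vectors of the first *two* epochs are everywhere orthogonal, and we give a robust version. One epoch is not enough.

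## 1 Introduction

Finetuning one pretrained model on many tasks leaves many checkpoints to store and serve. Task arithmetic (TA) [1] replaces them with a single model. It subtracts the base weights from each expert, sums the resulting *task vectors*, and adds a multiple of the sum back to the base. It is surprising that this works, since no expert was trained with the others in mind.

Zhou et al. [2] give an explanation for short finetuning. After one epoch of full-batch gradient descent (GD) a task vector is a scaled gradient, so TA performs one step of multitask training (MT). For a fixed number of epochs, the two then differ at second order in the step size. This expansion does not reach the regime in which the experts have learned their tasks. For that regime, [2] appeals to the observation that later gradients stay aligned with the first.

Another explanation goes back to Ilharco et al. [1], who measured small cosines between task vectors and suggested that this is why they can be added. The idea has been supported by first-order and linearized arguments [3, 4]. It has also been challenged, because orthogonal task vectors can merge badly, even for quadratic losses [5, 6].

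We show that the suggestion is correct if orthogonality is treated as a property of the tasks, one that persists when finetuning starts from a nearby base. We only ever compare task vectors computed from the *same* base, and we assume nothing about how one task's update affects another task's loss.

Our contributions are:

- **A characterization for arbitrary losses.** For finetuning with nearly minimal displacement, approximate orthogonality implies that TA approximates a nearly closest multitask solution. For minimal displacement the converse also holds (Theorem 1). The bounds do not depend on dimension, curvature or training time.
- **A sharp threshold.** Cosines $o(1/(T\log^2T))$ suffice for plain addition, while cosines $O(1/(T\log^2T))$ can defeat every merging rule (Theorem 2).
- **Two epochs decide.** For GD, the one-epoch identity of [2] extends to all epochs exactly when the first two epochs give orthogonal task vectors (Theorem 3).
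- **Gradient conflict is not the criterion.** Convex tasks with everywhere orthogonal gradients can still merge badly (Section 3.1).

## 2 Orthogonality as Mergeability

We first describe finetuning by its goal, which is to bring the loss down to a target. Large targets model early stopping, and small targets model convergence.

**Notations.** Parameters lie in a finite-dimensional Euclidean space, and $\theta_0$ is the pretrained model. Task $t\in\{1,\dots,T\}$ has loss $L_t$, target $c_t$ and solution set $S_t=\{L_t\le c_t\}$. We assume only that each $S_t$ is closed and nonempty. The set of multitask solutions is $Z=\bigcap_tS_t$.

A *finetuning rule* assigns to each base $x$ task vectors $\tau_t(x)$ with $x+\tau_t(x)\in S_t$. For a merging coefficient $\alpha\ge1/T$, put

$$K=\alpha T,\qquad v(x)=\alpha\sum_t\tau_t(x),\qquad \theta_{\rm TA}=\theta_0+v(\theta_0).$$

The rule is *$\gamma$-efficient* at $x$ if

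$$\sum_t\|\tau_t(x)\|^2\le(1+\gamma)\sum_t\operatorname{dist}(x,S_t)^2.$$

It is *$\varepsilon$-Pythagorean* at $x$ if

$$\Big|\,\alpha\Big\|\sum_t\tau_t(x)\Big\|^2-\sum_t\|\tau_t(x)\|^2\Big|\le\varepsilon\sum_t\|\tau_t(x)\|^2.\tag{1}$$

If all pairwise cosines are at most $\mu$ in absolute value, then (1) holds with $\alpha=1$ and $\varepsilon=(T-1)\mu$. The condition also covers correlated tasks: equal norms and a common cosine $\rho\geq0$ give $\varepsilon=0$ for $\alpha=1/(1+(T-1)\rho)$. The cosine with a zero vector is taken to be zero. The letter $C$ and the notation $O(\cdot)$ hide absolute constants.

> **Theorem 1.**
>
> (i) Let $0<\varepsilon\le1/100$. Suppose the rule is $\varepsilon$-Pythagorean and $(\varepsilon^2/K)$-efficient at every $x$ with $\|x-\theta_0\|\le2\|v(\theta_0)\|$. Then there is a multitask solution $\theta^*\in Z$ with $\|\theta^*-\theta_0\|\le(1+7\varepsilon)\operatorname{dist}(\theta_0,Z)$ and
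> $$\|\theta_{\rm TA}-\theta^*\|\le10\sqrt\varepsilon\,\log_2(K/\varepsilon)\,\|\theta_{\rm TA}-\theta_0\|.$$
>
> (ii) Conversely, let the rule be $0$-efficient, $Z\ne\emptyset$ and $0\le\delta\le1/10$. Suppose that every $x$ within $\operatorname{dist}(\theta_0,Z)$ of $\theta_0$ admits $z\in Z$ with
> $$\|z-x\|\le(1+\delta)\operatorname{dist}(x,Z),\qquad\|x+v(x)-z\|\le\delta\operatorname{dist}(x,Z).$$
> Then the rule is $6\delta$-Pythagorean at $\theta_0$.

In part (i), the existence of a multitask solution is a conclusion. The hypothesis does not confine the tasks to orthogonal subspaces. For example, let $S_1$ and $S_2$ be the positive and negative orthants. Minimal task vectors are then orthogonal at every base, although those from different bases can be antiparallel.

### 2.1 A Sharp Threshold on the Cosine

Take $\alpha=1$ and a $0$-efficient rule with cosines at most $\mu$ in absolute value on the ball. Theorem 1 with $\varepsilon=\max(T\mu,1/T)$ shows that the relative error tends to zero whenever $\mu\,T\log^2T\to0$. This condition cannot be improved, even by replacing addition with another merging method.

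> **Theorem 2.** For every sufficiently large $T$ there are two families of $T$ nonnegative 1-Lipschitz losses in dimension $T+1$, with targets zero, $0$-efficient rules and a common base $\theta_0$, such that the following hold for $\alpha=1$.
>
> (i) Each family has a multitask solution. Its pairwise cosines are at most $C/(T\log^2T)$ in absolute value at every base within $2\|v(\theta_0)\|$ of $\theta_0$.
>
> (ii) The two families have the same task vectors at $\theta_0$.
>
> (iii) Every model $\theta$ satisfies
> $$\sum_tL_t(\theta)\ge(1-T^{-1/6})\sum_tL_t(\theta_0)$$
> for at least one family. If $\theta-\theta_0$ is a linear combination of the task vectors, this holds for both.

Thus no function of the base and the experts can guarantee more than a vanishing reduction of the loss. The logarithm is caused by nonconvexity. For convex $S_t$ and a $0$-efficient rule, the relative error in Theorem 1 is at most $3\sqrt\varepsilon$ (Appendix A.1).

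### 2.2 The Role of the First Epochs

Efficiency follows from a strong form of the first-epoch dominance reported in [2], together with stability of finetuning.

> **Proposition 1.** Let $L$ be $C^1$ and $S=\{L\le c\}$. Let $\Phi(y)$ be the point where gradient flow from $y$ first enters $S$. Suppose $\Phi$ is defined and $\Lambda$-Lipschitz on a shortest segment from $x$ to $S$. Suppose also that, in each run started on this segment outside $S$, all gradients are nonzero and within angle $\omega<\pi/4$ of the initial one. Then
> $$\|\Phi(x)-x\|\le(1+2\Lambda\omega)\operatorname{dist}(x,S).$$

Theorem 1 therefore applies to gradient flow on nonconvex losses once $\Lambda\omega\le\varepsilon^2/(5K)$.

For smooth losses we can drop efficiency and allow curved trajectories. Assume the $L_t$ are $C^3$ and bounded below, with

$$\|\nabla L_t\|\le G,\qquad\|\nabla^2L_t\|\le\beta,\qquad\|\nabla^3L_t\|\le\beta^2/G\tag{2}$$

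in operator norm. Any finite bound on the third derivative takes this form after enlarging $\beta$.

Let $\tau_t^{(k)}(x;\eta)$ be the task vector after $k$ GD epochs from $x$ with step size $\eta$. Call step sizes $\eta_t\ge0$ *admissible* if $\bar\eta:=\sum_t\eta_t\le1/(2\beta)$. Put $\theta^{(k)}_{\rm TA}=x+\sum_t\tau^{(k)}_t(x;\eta_t)$, and let $\theta_{\rm MT}^{(k)}$ be the $k$-th iterate of $x\mapsto x-\sum_t\eta_t\nabla L_t(x)$. Equal step sizes give the setting of [2] with $\alpha=1$. Finally, define

$$\mu_2=\sup\big|\cos\big(\tau_t^{(i)}(x;\eta),\tau_{t'}^{(j)}(x;\eta)\big)\big|,$$

where the supremum is over $t\ne t'$, epochs $i,j\in\{1,2\}$, all bases $x$ and $0<\eta\le1/(2\beta)$.

> **Theorem 3.**
>
> (i) Let $\Lambda\ge1$ be a Lipschitz constant for the single-task maps $x\mapsto x+\tau_t^{(m)}(x;\eta_t)$, $m\le k$. For admissible step sizes,
> $$\|\theta^{(k)}_{\rm TA}-\theta^{(k)}_{\rm MT}\|\le C\,\mu_2^{1/16}\,\Lambda\,\beta G\,(k\bar\eta)^2.$$
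>
> (ii) The following are equivalent:
>
> (a) $\mu_2=0$.
>
> (b) $\theta^{(k)}_{\rm TA}=\theta^{(k)}_{\rm MT}$ for all bases, all admissible step sizes and all $k$.
>
> (c) Statement (b) holds for $k=2$ and $k=3$.
>
> (d) $\nabla^2L_t\,\nabla L_{t'}\equiv0$ for all $t\ne t'$.

One can always take $\Lambda=e^{k\bar\eta\beta}$, and $\Lambda=1$ for convex losses. Unlike the expansion in [2], the bound has no remainder term and vanishes with the cosine.

### 2.3 Proof Sketch

Complete proofs are in Appendix A. Theorem 1 rests on the potential

$$F(x)=\Big(\alpha\sum_t\operatorname{dist}(x,S_t)^2\Big)^{1/2}.$$

**Stage 1: Iterated Merging Follows a Nearly Shortest Path.** The lower bound in (1) makes $F$ decrease at almost unit rate along $v$. The upper bound prevents $F$ from changing much faster in any direction. Repeated small merges therefore reach $Z$ along a path whose initial pieces are all almost as short as their chords.

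**Stage 2: Such a Path Turns Slowly.** Seen from $\theta_0$, the path turns by $O(\sqrt\varepsilon)$ each time its length doubles. One-shot TA extends the first step in a straight line, and about $\log_2(K/\varepsilon)$ doublings separate that step from the end.

For Theorem 2 we build tasks whose shortest path to a solution follows a logarithmic spiral, so that these turns accumulate. For Theorem 3, a differential identity expresses $\|\nabla^2L_t\nabla L_{t'}\|^2$ through inner products that the first two epochs reveal. The GD maps of different tasks then almost commute.

## 3 Analysis and Discussion

### 3.1 Absence of Gradient Conflict Is Not Mergeability

Since one-epoch task vectors are gradients, one might expect orthogonal gradients to suffice in Theorem 3. They do not.

Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,1]$, $\chi'>0$ on $(1,\infty)$ and $\chi'=1$ on $[2,\infty)$. On $\mathbb R^2$ put

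$$L_\pm(x)=\chi(\|x\|\pm x_1).$$

These losses are convex, satisfy (2) and vanish at the origin. Their gradients are multiples of $x/\|x\|\pm e_1$, so they are orthogonal everywhere. The $\eta^2$ coefficient of the TA–MT gap is a multiple of $\nabla\langle\nabla L_+,\nabla L_-\rangle$, so it vanishes too. Yet at $(0,R)$ with $R>4$ we have $\nabla^2L_+\nabla L_-=-e_1/R$, and condition (d) fails.

The failure is large. The gradient flow of $L_\pm$ conserves $\|x\|\mp x_1$, so from $(0,R)$ it converges to $(\pm(1-R)/2,\sqrt R)$. Adding the two task vectors gives $(0,2\sqrt R-R)$. Each loss falls only from $\chi(R)$ to $\chi(R-2\sqrt R)$.

### 3.2 A Warm-Up Removes the Dependence on the Number of Tasks

The path in Stage 1 is a damped form of iterative task arithmetic [7]. After following it for a small fraction of its length, a single merge is accurate regardless of $T$.

> **Corollary 1.** Under the hypotheses of Theorem 1(i), let $x_0=\theta_0$ and $x_{j+1}=x_j+(\varepsilon/K)v(x_j)$. For every $0<\delta\le1/2$, some iterate with $\|x_j-\theta_0\|\le2\delta\|v(\theta_0)\|$ satisfies
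> $$\|x_j+v(x_j)-\theta^*\|\le C\sqrt\varepsilon\log(1/\delta)\,\|v(\theta_0)\|.$$

The warm-up is short in distance, although it may use many small merges.

### 3.3 The Square Root Is Needed

In $\mathbb R^3$, let $S_1$ be the $x_2$-axis. Let $S_2$ be the union of the plane $\{x_2=0\}$ and the line spanned by $(\cos\delta,\sin\delta,0)$, for small $\delta$. Use nearest points and $\alpha=1$.

When the plane is nearest, $\tau_1\perp\tau_2$. Otherwise put $y=x_2\cos\delta-x_1\sin\delta$. Then $x_3^2\le x_2^2-y^2=O(\delta)(x_1^2+y^2)$ and $\langle\tau_1,\tau_2\rangle=x_3^2-x_1y\sin\delta$. Hence the rule is $O(\delta)$-Pythagorean everywhere.

At $x_1=y=1$ and $x_3=\sqrt\delta$, the line is nearest, and the merged model has third coordinate $-\sqrt\delta$. It is therefore at distance at least $\sqrt\delta$ from $S_1$. So the exponent $1/2$ in Theorem 1 is optimal already for two tasks.

## 4 Related Work

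**Task Vectors:** Ortiz-Jimenez et al. [8] describe successful merging through weight disentanglement. Xiong et al. [3] and Liu et al. [4] argue for orthogonality using a first-order expansion or a linearized network. Sun and Raskutti [9] assume orthogonal kernel subspaces, and Li et al. [10] analyze a specific Transformer and data model. For quadratic losses, Moayedikia [6] and Störk [11] give criteria in the task-dependent curvature metric. The counterexamples in [5, 6] concern orthogonality at one base, so they are consistent with our results. We know of no earlier characterization by Euclidean angles for general nonconvex losses.

**Multitask Learning:** Gradient surgery [12] treats conflicting gradients as a source of interference, and [2] carries this view over to merging. Theorem 3 and Section 3.1 show that merging needs exactly one more epoch of information.

**Projection Methods and Geometry:** With minimal task vectors, TA is one step of extrapolated averaged projections, and the coefficient that makes (1) exact is Pierra's [13]. Nonconvex analyses such as [14] prove local convergence over many steps, whereas we bound a single long step. For convex sets, exact orthogonality is known to govern when a sum of projectors is a projector [15].

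Our descent step is the standard argument for error bounds. The accumulation of rotation across scales, and the spiral that exhibits it, come from John's work on near-isometries [16]. Identity (11) below is modeled on O'Neill's curvature formula [17]. Lemma 4 is a quantitative relative of the fact that fibers of a gradient map of constant rank are flat [18].

## 5 Limitations and Future Work

**Limitations:** Our hypotheses must hold throughout a region of base models. The converses show that such a requirement is inherent when merging is to succeed throughout a region, but merging may still succeed at an isolated base. The converses also concern reproducing joint training or a nearly closest solution, so they do not exclude harmless overshooting.

Our positive bounds are on distances in parameter space, and converting them to losses needs a modulus of continuity. The constants are not practical. In particular, Proposition 1 asks for much stronger alignment than [2] measured. We report no experiments.

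**Future Work:** The exponent $1/16$ in Theorem 3 is unlikely to be optimal. It also remains to extend that theorem to $\alpha\ne1$ and to stochastic optimizers, and to measure how the cosines of real task vectors change as the base moves.

## 6 Conclusion

The agreement of task arithmetic with multitask learning extends from one epoch to complete finetuning when task vectors stay orthogonal as the base moves, and in both settings studied here this condition is also necessary. For finetuning with minimal displacement, the result holds for arbitrary losses and tolerates cosines up to the sharp order $1/(T\log^2T)$. For gradient descent, the first two epochs settle the question.

## References

[1] G. Ilharco et al. Editing models with task arithmetic. ICLR, 2023.

[2] L. Zhou, D. Solombrino, D. Crisostomi, M. S. Bucarelli, G. A. D'Inverno, F. Silvestri, E. Rodolà. On task vectors and gradients. arXiv:2508.16082.

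[3] F. Xiong et al. Multi-task model merging via adaptive weight disentanglement. arXiv:2411.18729.

[4] S. Liu et al. Understanding and enforcing weight disentanglement in task arithmetic. arXiv:2604.17078.

[5] S. Ji, H. Wan, M. Liu, A. Zhang. When are nearby experts composable? Cross-task model merging in neural thickets. arXiv:2611.11177.

[6] A. Moayedikia. Interference bounds and merge-aware training dynamics for composable fine-tuned models. arXiv:2611.25430.

[7] L. Zhou et al. ATM: Improving model merging by alternating tuning and merging. arXiv:2411.03055.

[8] G. Ortiz-Jimenez, A. Favero, P. Frossard. Task arithmetic in the tangent space. NeurIPS, 2023.

[9] Z. Sun, G. Raskutti. A theoretical framework for LLM fine-tuning using early stopping for non-random initialization. arXiv:2602.13942.

[10] H. Li et al. When is task vector provably effective for model editing? ICLR, 2025.

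[11] J. Störk. Interference and retention in continual learning. arXiv:2607.09202.

[12] T. Yu et al. Gradient surgery for multi-task learning. NeurIPS, 2020.

[13] G. Pierra. Decomposition through formalization in a product space. Math. Programming, 1984.

[14] A. S. Lewis, D. R. Luke, J. Malick. Local convergence for alternating and averaged nonconvex projections. arXiv:0709.0109.

[15] H. H. Bauschke, M. N. Bui, X. Wang. On sums and convex combinations of projectors onto convex sets. J. Approx. Theory, 2019.

[16] F. John. Rotation and strain. Comm. Pure Appl. Math., 1961.

[17] B. O'Neill. The fundamental equations of a submersion. Michigan Math. J., 1966.

[18] P. Hartman, L. Nirenberg. On spherical image maps whose Jacobians do not change sign. Amer. J. Math., 1959.

## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

Put $E(x)^2=\alpha\sum_t\|\tau_t(x)\|^2$. Since $x+\tau_t(x)\in S_t$, for all $x$ and $y$ we have

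$$F(y)^2\le\alpha\sum_t\|x+\tau_t(x)-y\|^2=E(x)^2-2\langle v(x),y-x\rangle+K\|y-x\|^2.\tag{3}$$

Assume the hypotheses of part (i). Let $B$ be the ball in the statement and $h=\varepsilon/K\le\varepsilon$. On $B$,

$$F^2\le E^2\le(1+\varepsilon h)F^2,\qquad(1-\varepsilon)E^2\le\|v\|^2\le(1+\varepsilon)E^2,$$

and consequently $(1-\varepsilon)F\le\|v\|\le(1+\varepsilon)F$. If $F(\theta_0)=0$, take $\theta^*=\theta_0$. Otherwise rescale so that $F(\theta_0)=1$.

**Lemma 1.** For $x\in B$ and $y=x+hv(x)$,

$$F(x)-F(y)\ge(1-2\varepsilon)hF(x)\ge(1-3\varepsilon)\|y-x\|.$$

*Proof.* By (3) and $Kh=\varepsilon$,

$$F(y)^2\le E(x)^2-h(2-\varepsilon)\|v(x)\|^2\le(1-2h+3\varepsilon h)E(x)^2\le(1-2h+4\varepsilon h)F(x)^2.$$

Taking square roots gives the first inequality. The second follows from $\|y-x\|\le(1+\varepsilon)hF(x)$. ∎

**Lemma 2.** For $y\in B$,

$$F(y)+(1+2\varepsilon)\|y-\theta_0\|\ge1-\varepsilon h/2.$$

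*Proof.* Suppose $z\in B$, $F(z)\le m$ and $\|z'-z\|=\sigma\le hm$. By (3),

$$F(z')^2\le(1+\varepsilon h)m^2+(2+3\varepsilon)m\sigma,$$

so

$$F(z')\le m+\tfrac12\varepsilon hm+(1+\tfrac32\varepsilon)\sigma.\tag{4}$$

When $\sigma=hm$, the right side equals $m+(1+2\varepsilon)\sigma$.

Fix $m_0>F(y)$ and walk along the segment from $y$ to $\theta_0$. Step $i$ has length $hm_i$, and $m_{i+1}=m_i+(1+2\varepsilon)hm_i$. By (4), $m_i$ bounds $F$ at the $i$-th point. Full steps have length at least $hm_0>0$, so after finitely many of them one shorter step reaches $\theta_0$. Applying (4) to that step gives

$$1\le(1+\varepsilon h/2)\big(m_0+(1+2\varepsilon)\|y-\theta_0\|\big).$$

Now let $m_0\downarrow F(y)$. ∎

**Proof of Theorem 1(i).** Let $x_0=\theta_0$ and $x_{j+1}=x_j+hv(x_j)$. Let $s_j$ be the length of the polygonal path up to $x_j$. By Lemma 1 and induction,

$$F(x_j)\le1-(1-3\varepsilon)s_j,\tag{5}$$

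and $x_j\in B$, because $s_j\le1/(1-3\varepsilon)<2\|v(\theta_0)\|$. The path has finite total length $\ell\le1/(1-3\varepsilon)$, and $F(x_j)\to0$ geometrically. Hence it converges to some $\theta^*\in Z$.

A point of $Z$ nearest to $\theta_0$ lies in $B$, so Lemma 2 gives $\operatorname{dist}(\theta_0,Z)\ge1-3\varepsilon$. Therefore

$$\|\theta^*-\theta_0\|\le(1-3\varepsilon)^{-2}\operatorname{dist}(\theta_0,Z)\le(1+7\varepsilon)\operatorname{dist}(\theta_0,Z).$$

Parametrize the path by arc length as $\Gamma(s)$, and put $r(s)=\|\Gamma(s)-\theta_0\|\le s$. For $j\ge1$ we have $s_j\ge(1-\varepsilon)h\ge h/2$. Lemma 2 and (5) then give

$$r(s_j)\ge\frac{(1-3\varepsilon)s_j-\varepsilon h/2}{1+2\varepsilon}\ge(1-6\varepsilon)s_j.\tag{6}$$

Every step has length at most $(1+\varepsilon)h\le2s_1$, so $s_{j+1}\le3s_j$. The function $s-r(s)$ is nondecreasing. It follows that $r(s)\ge(1-18\varepsilon)s$ on $[s_1,\ell]$.

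Put $u(s)=(\Gamma(s)-\theta_0)/r(s)$. For $s_1\le s\le s'\le\min(2s,\ell)$,

$$\begin{aligned}r(s)r(s')\|u(s')-u(s)\|^2&=\|\Gamma(s')-\Gamma(s)\|^2-(r(s')-r(s))^2\\&\le(s'-s)^2-(r(s')-r(s))^2\le18\varepsilon s'\cdot2s.\end{aligned}$$

The last step factors the difference of squares. Thus $\|u(s')-u(s)\|\le6\sqrt\varepsilon/(1-18\varepsilon)\le8\sqrt\varepsilon$. Summing over doublings,

$$\|u(s)-u(\ell)\|\le8\sqrt\varepsilon\,\big(1+\log_2(\ell/s)\big)\qquad(s_1\le s\le\ell).\tag{7}$$

Now $\theta_{\rm TA}-\theta_0=\|v(\theta_0)\|\,u(s_1)$ and $\theta^*-\theta_0=r(\ell)\,u(\ell)$. The two lengths differ by at most $5\varepsilon$, and $\ell/s_1\le1.05/h$. So the relative error is at most

$$8\sqrt\varepsilon\,\big(1.1+\log_2(K/\varepsilon)\big)+6\varepsilon\le10\sqrt\varepsilon\log_2(K/\varepsilon),$$

because $\log_2(K/\varepsilon)\ge6$. ∎

If the $S_t$ are convex and the rule is $0$-efficient, then $\langle\tau_t(\theta_0),\theta^*-\theta_0\rangle\ge\|\tau_t(\theta_0)\|^2$. Summing gives $\langle v(\theta_0),\theta^*-\theta_0\rangle\ge1$. Hence $\|\theta_{\rm TA}-\theta^*\|^2\le(1+\varepsilon)+(1+7\varepsilon)-2=8\varepsilon$, which proves the claim in Section 2.1.

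**Proof of Theorem 1(ii).** Write $d(x)=\operatorname{dist}(x,Z)$ and $D=d(\theta_0)$. We may assume $D>0$. Here $E=F$, and $(1-\delta)d\le\|v\|\le(1+2\delta)d$ on the ball of radius $D$ around $\theta_0$.

First walk from a nearest point of $Z$ to $\theta_0$ in $n$ equal steps. At the $j$-th point $d\le jD/n$, so summing (3) gives

$$F(\theta_0)^2\le(1+2\delta)D^2+KD^2/n.$$

Next start at $\theta_0$ and take $n$ steps of length $D/n$, each in the current direction of $v$. At the $j$-th point $d\ge(1-j/n)D$, so $v\neq0$ for $j<n$. Summing (3) gives

$$0\le F(\theta_0)^2-(1-\delta)D^2+KD^2/n.$$

Letting $n\to\infty$, we obtain

$$1-6\delta\le\frac{(1-\delta)^2}{1+2\delta}\le\frac{\|v(\theta_0)\|^2}{E(\theta_0)^2}\le\frac{(1+2\delta)^2}{1-\delta}\le1+6\delta.\qquad∎$$

**Proof of Corollary 1.** Let $n$ be the first index with $s_n\ge\delta$. By (5) and Lemma 2, $\|v(x_j)\|=1-s_j+O(\varepsilon)$, and $v(x_j)\ne0$ for $j<n$. Put $\hat v_j=v(x_j)/\|v(x_j)\|$. By (6),

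$$\sum_{j<n}(s_{j+1}-s_j)\|\hat v_j-u(s_n)\|^2=2\big(s_n-r(s_n)\big)\le12\varepsilon s_n.$$

So some $j<n$ has $\|\hat v_j-u(s_n)\|\le\sqrt{12\varepsilon}$, and (7) gives $\hat v_j=u(\ell)+O(\sqrt\varepsilon\log(1/\delta))$.

Since $s\log(\ell/s)$ is bounded, (6) and (7) also give $x_j-\theta_0=s_ju(\ell)+O(\sqrt\varepsilon)$. Adding $v(x_j)$ and using $\theta^*-\theta_0=u(\ell)+O(\varepsilon)$ proves the error bound. Finally, $\|x_j-\theta_0\|\le s_j<\delta\le2\delta\|v(\theta_0)\|$. ∎

### A.2 Proof of Theorem 2

Set

$$s_-=T^{-1/3},\quad s_+=T^{-1/6},\quad\kappa=\frac{3\pi}{\ln T},\quad\lambda=1-2\kappa^2,\quad\rho=\frac8{\sqrt T}.$$

Take $T$ large enough that $\lambda>0$ and $4\rho\le\kappa^2s_-$.

**The spiral.** Let $\Gamma:[0,\infty)\to\mathbb R^2$ be the unit-speed curve with $\Gamma(0)=0$ whose tangent angle is $0$ on $[0,s_-]$, is $\kappa\ln(s/s_-)$ on $[s_-,s_+]$, and is $\pi/2$ afterwards. Its tangent $\Gamma'$ is $(\kappa/s_-)$-Lipschitz. For $s<s'$, projecting the chord on $\Gamma'(s')$ gives

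$$\|\Gamma(s')-\Gamma(s)\|\ge\int_s^{s'}\Big(1-\frac{\kappa^2}2\ln^2\frac{s'}\sigma\Big)d\sigma\ge(1-\kappa^2)(s'-s).\tag{8}$$

The second inequality holds because $\ln^2(s'/\sigma)$ is decreasing in $\sigma$ and has mean $2$ on $[0,s']$.

Define

$$P(x)=1+\min_{s\ge0}\big(\|x-\Gamma(s)\|-\lambda s\big).$$

By (8) the minimum is attained and $P(0)=1$. The function $P$ is 1-Lipschitz. Call a minimizing $s$ an *entry time* of $x$.

Suppose $\|x'-\Gamma(s_0)\|\le2\rho$ and $s$ is an entry time of $x'$. Comparing $s$ with $s_0$ and using (8) gives $(1-\kappa^2)|s-s_0|-2\rho-\lambda s\le2\rho-\lambda s_0$. Hence

$$|s-s_0|\le4\rho/\kappa^2\le s_-.\tag{9}$$

**The tasks.** A parameter is a pair $(x,y)\in\mathbb R^2\times\mathbb R^T$ with $\sum_ty_t=0$, and $\theta_0=(0,0)$. Let

$$g_t(x,y)=P(x)/\sqrt T+y_t,\qquad L_t=\max(g_t,0).$$

Put $q_t=e_t-\mathbf1/T\in\mathbb R^T$ and $\nu=T/(T-1)$. Then $y_t=\langle q_t,y\rangle$, $\|q_t\|^2=1/\nu$, and $\langle q_t,q_{t'}\rangle=-1/T$ for $t\ne t'$. Each $g_t$ is therefore 1-Lipschitz. The point $(\Gamma(1/\lambda),0)$ solves all tasks.

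**The task vectors.** Fix a base $(x,y)$ of norm at most 3, so that $g_t(x,y)\le4$. If $g_t(x,y)\le0$, then $\tau_t=0$. Otherwise, minimizing over the second component shows that the first components of the nearest points of $S_t$ are the minimizers of

$$J_t(x')=\|x-x'\|^2+\nu\max(g_t(x',y),0)^2.$$

Let $x'_t$ be a minimizer. It has $g_t(x_t',y)>0$, since otherwise moving it toward $x$ would gain to first order and lose only to second order. Put

$$m_t=\nu g_t(x'_t,y),\qquad\xi_t=\sqrt T\,(x-x'_t)/m_t.$$

The corresponding task vector is

$$\tau_t=-m_t\big(\xi_t/\sqrt T,\;q_t\big).$$

Expanding $J_t(x'_t+w)\ge J_t(x'_t)$ gives

$$P(x'_t+w)\ge P(x'_t)+\langle\xi_t,w\rangle-o(\|w\|).\tag{10}$$

In particular $\|\xi_t\|\le1$. From $J_t(x'_t)\le J_t(x)$ we get $m_t\le\nu g_t(x,y)\le8$, and hence $\|x-x'_t\|\le\rho$. For two nonzero task vectors,

$$|\cos(\tau_t,\tau_{t'})|\le\frac2T\big(1-\langle\xi_t,\xi_{t'}\rangle\big).$$

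Fix an entry time $s_0$ of $x$. There are two cases.

*Case 1: $\|x-\Gamma(s_0)\|>\rho$.* Let $e$ be the unit vector from $x$ toward $\Gamma(s_0)$. Along that segment $P$ decreases at unit rate, which is the fastest possible. So $x+\|x'_t-x\|e$ also minimizes $J_t$, and we let the rule select this minimizer. Then (10) gives $\langle\xi_t,e\rangle\le-1$, so $\xi_t=-e$. All cosines vanish.

*Case 2: $\|x-\Gamma(s_0)\|\le\rho$.* Here any selection will do. Let $s$ be an entry time of $x'_t$. For $\sigma>0$ and $w=\Gamma(s+\sigma)-\Gamma(s)$, the definition of $P$ gives $P(x'_t+w)\le P(x'_t)-\lambda\sigma$. By (10), $\langle\xi_t,\Gamma'(s)\rangle\le-\lambda$. Hence $\|\xi_t\|\ge\lambda$ and $\|\xi_t+\Gamma'(s)\|\le2\kappa$.

By (9), $\|\Gamma'(s)-\Gamma'(s_0)\|\le\kappa$. So any two of the $\xi_t$ are within $6\kappa$ of each other, and

$$\langle\xi_t,\xi_{t'}\rangle\ge\lambda^2-18\kappa^2\ge1-22\kappa^2.$$

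In both cases the cosines are at most $44\kappa^2/T$ in absolute value.

**The base model.** The base $\theta_0$ falls under Case 2 with $s_0=0$, and all $J_t$ coincide there. Let $x'$ be a minimizer and $r=\|x'\|\le\rho$. By (9), an entry time $s$ of $x'$ is at most $s_-$, so $\|\Gamma(s)\|=s$. Therefore

$$P(x')\ge1+|r-s|-\lambda s\ge1-\lambda r\ge P(re_1).$$

We may thus select $x'_t=re_1$ for all $t$. Every task vector then has zero $x_2$-coordinate.

Moreover $v(\theta_0)=(Tre_1,0)$ and $r\le m_t/\sqrt T\le\nu/T$. So $2\|v(\theta_0)\|\le3$, and the ball in the statement is covered by the analysis above.

**The second family.** Reflect the losses and the rule in the hyperplane $x_2=0$. This preserves (i) and fixes the task vectors at $\theta_0$, which proves (ii).

The second coordinate of $\Gamma(s)$ is at least $s-s_+$. Hence $P(x)\ge1-s_+-x_2$. Whenever $x_2\le0$, the first family has

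$$\sum_tL_t(x,y)\ge\sum_tg_t(x,y)=\sqrt T\,P(x)\ge(1-s_+)\sqrt T=(1-T^{-1/6})\sum_tL_t(\theta_0).$$

The reflected family satisfies the same bound whenever $x_2\ge0$. Linear combinations of the task vectors have $x_2=0$. This proves (iii). ∎

### A.3 Proof of Proposition 1

Assume $x\notin S$. Parametrize the segment at unit speed as $y(\sigma)$, starting from its endpoint in $S$. Put $z(\sigma)=\Phi(y(\sigma))$ and $\tau=z-y$, so that $\tau(0)=0$.

For $\sigma>0$ the point $y(\sigma)$ lies outside $S$, so $L(z(\sigma))=c$. Thus, almost everywhere, $z'\perp\nabla L(z)$ and $\|z'\|\le\Lambda$.

The vector $-\tau$ is an integral of gradients lying in a convex cone of half-angle $\omega$, and this cone also contains $\nabla L(z)$. The angle between $-\tau$ and $\nabla L(z)$ is therefore at most $2\omega$. Almost everywhere,

$$\frac d{d\sigma}\|\tau\|=\Big\langle\frac\tau{\|\tau\|},z'-y'\Big\rangle\le\Lambda\sin2\omega+1.$$

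Integrating along the segment gives the claim. ∎

### A.4 Proof of Theorem 3

Replacing $L_t(x)$ by $(\beta/G^2)L_t(Gx/\beta)$ and each step size $\eta$ by $\beta\eta$, we may assume $G=\beta=1$. Let $f,g$ be $C^3$ functions whose first three derivatives have norm at most 1. Write

$$a=\nabla f,\quad b=\nabla g,\quad A=\nabla^2f,\quad B=\nabla^2g,$$
$$u=Ab,\qquad w=Ba,\qquad Q=\langle Aa,Bb\rangle.$$

Note that $\nabla\langle a,b\rangle=u+w$.

We use Landau's inequality: if $|\varphi|\le M_0$ and $\|\nabla^2\varphi\|\le M_2$ everywhere, then $\|\nabla\varphi\|\le2\sqrt{M_0M_2}$. It follows by optimizing the Taylor bound $\|\nabla\varphi\|\le2M_0/r+M_2r/2$ over $r>0$.

**Lemma 3.** Let $f=L_t$ and $g=L_{t'}$ with $t\ne t'$. Then $|\langle a,b\rangle|$, $\|u\|$ and $\|w\|$ are at most $C\mu_2^{1/8}$ everywhere.

*Proof.* It suffices to prove the bound with $\mu_2$ replaced by any positive $\mu\in[\mu_2,1]$. For task $f$,

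$$\tau^{(1)}=-\eta a,\qquad\tau^{(2)}-2\tau^{(1)}=\eta^2Aa+O(\eta^3),$$

and likewise for $g$. Inner products between one- or two-epoch task vectors of $f$ and $g$ are $O(\mu\eta^2)$. Hence

$$\langle a,b\rangle=O(\mu),\qquad\langle u,a\rangle,\ \langle w,b\rangle=O(\mu/\eta+\eta),\qquad Q=O(\mu/\eta^2+\eta).$$

Taking $\eta=\sqrt\mu/2$ shows that $\langle u,a\rangle$ and $\langle w,b\rangle$ are $O(\sqrt\mu)$. Taking $\eta=\mu^{1/3}/2$ gives $Q=O(\mu^{1/3})$. Landau's inequality applied to $\langle a,b\rangle$ gives $u+w=O(\sqrt\mu)$. Therefore $\langle u,b\rangle=O(\sqrt\mu)$ as well.

Let $\partial_a$ and $\partial_b$ denote derivatives along the vector fields $a$ and $b$. By the product rule,

$$\partial_b\langle u,a\rangle=\nabla^3f[a,b,b]+\|u\|^2+Q,\qquad\partial_a\langle u,b\rangle=\nabla^3f[a,b,b]+2\langle u,w\rangle.$$

Subtracting cancels the third derivative:

$$\partial_b\langle u,a\rangle-\partial_a\langle u,b\rangle=3\|u\|^2-2\langle u,u+w\rangle+Q.\tag{11}$$

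Fix $x_0$ and average (11) over the points $x_0+\sigma a(x_0)+\sigma'b(x_0)$, with $(\sigma,\sigma')\in[0,r]^2$. The functions $a$, $b$, $\langle u,a\rangle$, $\langle u,b\rangle$ and $\|u\|^2$ are $O(1)$-Lipschitz. Replacing $\partial_a,\partial_b$ by $\partial_\sigma,\partial_{\sigma'}$ therefore costs $O(r)$. By the fundamental theorem of calculus, the left side then averages to $O(\sqrt\mu/r)$. Thus

$$\|u(x_0)\|^2=O\big(\sqrt\mu/r+r+\mu^{1/3}\big).$$

Choose $r=\mu^{1/4}$. The bound on $w$ follows by symmetry. ∎

**Lemma 4.** Suppose $|\langle a,b\rangle|\le\delta$ and $\|w\|\le\delta$ everywhere, with $\delta\le1$. Then for $0\le h\le1/2$,

$$\|a(x-hb(x))-a(x)\|\le Ch\sqrt\delta.$$

*Proof.* Put $\psi(x)=x-hb(x)$ and $\varphi=f\circ\psi-f$. Fix $x$. For $\sigma\in[0,h]$, the contraction principle gives a unique $x_\sigma$ with $x_\sigma-\sigma b(x_\sigma)=\psi(x)$. This curve runs from $x_0=\psi(x)$ to $x_h=x$, with velocity $(I-\sigma B)^{-1}b$. Along it,

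$$\Big|\frac d{d\sigma}f(x_\sigma)\Big|=\big|\langle a,b\rangle+\sigma\langle w,(I-\sigma B)^{-1}b\rangle\big|\le2\delta.$$

So $|\varphi|\le2h\delta$. Differentiating $\varphi$ gives

$$\nabla\varphi=(I-hB)(a\circ\psi-a)-hw,$$
$$\nabla^2\varphi=(I-hB)(A\circ\psi)(I-hB)-A-h\nabla^3g[a\circ\psi].$$

The Hessian has norm at most $5h$, so Landau's inequality gives $\|\nabla\varphi\|\le Ch\sqrt\delta$. The claim follows from the formula for $\nabla\varphi$ and $\|(I-hB)^{-1}\|\le2$. ∎

**Proof of Theorem 3(i).** Assume $\bar\eta>0$ and fix $t$. Take $f=L_t$ and $g=\bar\eta^{-1}\sum_{t'\ne t}\eta_{t'}L_{t'}$. By linearity, this pair satisfies the derivative bounds and the conclusion of Lemma 3. Define

$$\phi(x)=x-\eta_ta(x),\qquad\psi(x)=x-\bar\eta b(x),\qquad M(x)=x-\eta_ta(x)-\bar\eta b(x).$$

The map $M$ is the multitask step. Lemma 4, applied in both orders, gives

$$\|a\circ\psi-a\|\le\bar\eta\,\omega,\qquad\|b\circ\phi-b\|\le\eta_t\,\omega,\qquad\text{where }\omega=C\mu_2^{1/16}.$$

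Put $\Delta_t=\eta_t\bar\eta\omega$. Both compositions $\phi\psi$ and $\psi\phi$ are within $\Delta_t$ of $M$. Moving $\psi$ past one copy of $\phi$ at a time gives $\|\phi^m\psi-\psi\phi^m\|\le2m\Lambda\Delta_t$ for $m\le k$.

Write $U^t_m=\phi^m-\mathrm{id}$ for the $m$-epoch task vector. For $m<k$ and any $z$,

$$U_m^t(Mz)-U^t_m(\phi z)=\phi^m(Mz)-\big(\phi^{m+1}z-\bar\eta b(z)\big).$$

Compare, in turn, the four points

$$\phi^m(Mz),\qquad\phi^m\psi\phi z,\qquad\psi\phi^{m+1}z,\qquad\phi^{m+1}z-\bar\eta b(z).$$

The successive distances are at most $\Lambda\Delta_t$, $2m\Lambda\Delta_t$ and $(m+1)\Delta_t$. Hence

$$\|U_m^t(Mz)-U^t_m(\phi z)\|\le3(m+1)\Lambda\Delta_t.\tag{12}$$

We finish with a telescoping sum of Alekseev–Gröbner type. Let $z_j=\theta^{(j)}_{\rm MT}$ and $W_j=z_j+\sum_tU^t_{k-j}(z_j)$. Then $W_0=\theta^{(k)}_{\rm TA}$ and $W_k=\theta^{(k)}_{\rm MT}$.

Write $\phi_t$ for the GD map of task $t$. Since $U^t_{m+1}(z)=-\eta_t\nabla L_t(z)+U^t_m(\phi_tz)$, taking $m=k-j-1$ gives

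$$W_{j+1}-W_j=\sum_t\big(U^t_m(Mz_j)-U^t_m(\phi_tz_j)\big).$$

Summing (12) over $t$ and $j$ yields $\|W_k-W_0\|\le3k^2\Lambda\bar\eta^2\omega$. Undoing the rescaling gives the stated bound. ∎

**Proof of Theorem 3(ii).** Part (i) shows that (a) implies (b), and (b) contains (c). For the remaining implications, take $f=L_t$ and $g=L_{t'}$ with $t\neq t'$.

*(c) implies (d).* Give these two tasks small step sizes $p,q\ge0$, and give all others step size zero. Put

$$\zeta=pa+qb,\qquad J=pA+qB,\qquad N=p\nabla^3f+q\nabla^3g.$$

Up to $o((p+q)^3)$, Taylor's theorem gives

$$\theta^{(2)}_{\rm MT}=x-2\zeta+J\zeta-\tfrac12N[\zeta,\zeta],\qquad\theta^{(3)}_{\rm MT}=x-3\zeta+3J\zeta-J^2\zeta-\tfrac52N[\zeta,\zeta].$$

The expansions of TA contain exactly the monomials that do not mix $p$ and $q$. So (c) forces all mixed coefficients of $J\zeta$, $N[\zeta,\zeta]$ and $J^2\zeta$ to vanish.

The $pq$ coefficient of $J\zeta$ gives $u+w=0$. The $pq^2$ coefficient of $J^2\zeta$ gives $ABb+B(u+w)=0$, so $Q=\langle a,ABb\rangle=0$. The mixed coefficients of $N[\zeta,\zeta]$ give

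$$\nabla^3f[b,b]+2\nabla^3g[a,b]=0,\qquad2\nabla^3f[a,b]+\nabla^3g[a,a]=0.$$

Let $X=\nabla^3f[a,b,b]$ and $Y=\nabla^3g[a,a,b]$. Pairing the first equation with $a$ and the second with $b$ gives $X+2Y=2X+Y=0$, so $X=Y=0$. Since $u+w$ vanishes identically,

$$0=\langle\partial_a(u+w),b\rangle=X+Y+\langle u,w\rangle+Q=-\|u\|^2.$$

Thus $u=w=0$, which is (d).

*(d) implies (a).* Since $u+w=0$, the function $\langle a,b\rangle$ is constant. As $f$ is smooth and bounded below, $\inf\|a\|=0$. Because $\|b\|\le1$, the constant is zero.

Lemma 4 with $\delta=0$ shows that a GD step on either task leaves the gradient of the other unchanged. The GD maps $\phi$ and $\psi$ of $f$ and $g$ therefore commute. For any $i,j\ge0$ and $z=\phi^i\psi^jx$,

$$\langle a(\phi^ix),b(\psi^jx)\rangle=\langle a(z),b(z)\rangle=0.$$

Task vectors are scaled sums of these gradients. They are therefore orthogonal at all epochs, and in particular $\mu_2=0$. ∎
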